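# Optimal convergence rates of kNN graph Laplacians: few neighbors and non-smooth kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-tuned graph affinity sets the kernel bandwidth at each sample from its $k$-nearest neighbor (kNN) distance. Given $N$ i.i.d. samples from a density $p$ on a $d$-dimensional manifold, Cheng, Tan and Wu proved that the resulting graph Laplacian converges at a fixed point at rate $N^{-2/(d+6)}$, up to a logarithm, if $p$ is $C^5$, the kernel is $C^3$ and $k\sim N^{6/(d+6)}$. We prove a sharper bound for the same operator, uniformly over the manifold and over test functions, for $C^3$ densities and Lipschitz kernels. It gives the rate $(\log N/N)^{2/(d+6)}$ for all $k$ between $N^{4/(d+6)}$ and $N^{6/(d+6)}$, up to logarithms. For $d\ne2$, the rate is minimax optimal and both exponents of this range are sharp. With a second-moment normalization, the usual self-tuned graph keeps the exponent $2/(d+6)$ pointwise down to $k=2$. For indicator kernels, we improve the known exponent from $1/(d+4)$ to $2/(d+6)$. For $C^s$ densities, a combination of $\lfloor s/2\rfloor$ kNN graph Laplacians attains the rate $(\log N/N)^{(s-1)/(2s+d)}$. The proofs use an exact factorization of the kNN distance, which lets us average its fluctuations.

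## 1 Introduction

Graph Laplacians approximate differential operators on an unknown manifold from samples, and they underlie spectral embedding and clustering [9, 19]. When the samples $X=\{x_i\}_{i=1}^N\subset\mathbb R^m$ are unevenly spread, the kernel bandwidth is usually adapted through the kNN distance $\hat R$. Cheng, Tan and Wu [7] studied the affinities
$$
W_{ij}=\epsilon^{-d/2}k_0\Big(\frac{\|x_i-x_j\|^2}{\epsilon\,\phi(\hat\rho(x_i),\hat\rho(x_j))^2}\Big),\qquad 
\hat\rho=\frac{\hat R}{\sqrt{r_k}},\qquad r_k=\Big(\frac{k}{\omega_dN}\Big)^{2/d},\tag{1}
$$
where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The choice $\phi(u,v)=\sqrt{uv}$ is the self-tuned affinity of [19].

Their main theorem [7, Theorem 3.3] assumes $p\in C^5$, $f\in C^4$ and $k_0,\phi\in C^3$. At a fixed point, it bounds the error of the un-normalized graph Laplacian $L_{\rm un}f$, with high probability, by a multiple of
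$$
\epsilon+r_k+\frac{r_k^{3/2}+\sqrt{\log N/k}}{\sqrt\epsilon}+\sqrt{\frac{\log N}{N\epsilon^{d/2+1}}}.\tag{2}
$$
The third term is the largest error of $\hat\rho$, magnified by $\epsilon^{-1/2}$. Because of it, (2) tends to zero only if $k\gg\epsilon^{-1}\log N$, and it reaches the exponent $2/(d+6)$ only at $k\sim N^{6/(d+6)}$. In practice $k$ is often much smaller. Both [19] and the MNIST experiment in [7] use $k=7$.

We show that this magnification does not occur, because the errors of $\hat\rho(x_j)$ at different neighbors $x_j$ average out. Write $n=N/\log N$. Our results are as follows.

- **A sharper bound under weaker assumptions** (Theorem 3.1(i)). For $p\in C^3$ and Lipschitz kernels, the third term of (2) can be replaced by $\sqrt{\log N/k}$, uniformly in $x$ and $f$. The rate $n^{-2/(d+6)}$ then holds whenever $n^{4/(d+6)}\lesssim k/\log N\lesssim n^{6/(d+6)}$.
- **Discontinuous kernels** (Theorem 3.1(ii), Corollary 4.2). Kernels of bounded variation attain the same rate. For the indicator kernel with smooth $\phi$, [7] states the exponent $1/(d+4)$ and observes faster convergence numerically. Our result proves that observation. It also covers the directed kNN graph and its averaged symmetrization.
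- **Optimality** (Theorem 3.2, Proposition 3.3). When the limiting operator depends on $p$, no estimator has a better uniform rate over $C^3$ densities. For $d\neq2$, the range of $k$ above is sharp for $L_{\rm un}$, up to a logarithm.
- **Every $k\ge2$** (Theorem 4.3). After a second-moment normalization, the self-tuned graph Laplacian has pointwise error $O_P(N^{-2/(d+6)}\log^2N)$ for all $2\le k\lesssim N^{6/(d+6)}$. This includes bounded $k$, for which $\hat\rho$ is inconsistent.
- **Faster rates** (Theorem 4.4). For $p\in C^s$ and $f\in C^{s+1}$, extrapolation gives the rate $n^{-(s-1)/(2s+d)}$, which matches Theorem 3.2. For the $C^5$ densities of [7], two graphs give the exponent $4/(d+10)$.

**Notation.** The constants $c,C,c_0,\dots$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the manifold and on $s,B_0,k_0,\phi,\alpha$ introduced below. A statement holds *with overwhelming probability* (w.o.p.) if, for each $A_0>0$, it holds with probability at least $1-N^{-A_0}$ for all large $N$. The constants in the statement and the threshold for $N$ may depend on $A_0$. Polynomially many such statements with common constants therefore hold simultaneously w.o.p. We put
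$$
h=\sqrt\epsilon,\qquad t=\sqrt{r_k},\qquad \delta=\sqrt{\frac{\log N}{k}},\qquad \sigma=\sqrt{\frac{\log N}{Nh^{d+2}}}.
$$
Most results concern the regime
$$
h,\ t,\ \delta,\ \sigma\le c_0,\tag{3}
$$
where $c_0$ is a small constant. In this regime $h^{d+2}\ge1/N$, $Nh^d\ge\log N$, $t\ge c/N$ and $\min(\delta,h\sigma)\ge N^{-1/2}$.

### 1.1 Related works

**kNN statistics.** It is classical that the probability mass of a kNN ball has a distribution-free law [5]. Averaging inconsistent kNN estimates is the principle behind nearest neighbor entropy estimation [2, 5]. Penrose and Yukich [14] proved limit theorems for such sums on manifolds, using Poissonization and local dependence. We borrow these ideas and apply them to sums localized at a shrinking scale. Comparing $\hat\rho$ with a population bandwidth that depends on $k$ is an idea of [7].

**Convergence of graph Laplacians.** For a fixed bandwidth, the exponent $2/(d+6)$ is due to Singer [15], and uniform bounds appear in [1, 10]. Berry and Harlim [3] treated a prescribed variable bandwidth. Berry and Sauer [4] proposed the indicator kernel with $\phi=\sqrt{uv}$.

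For empirical kNN bandwidths, Ting, Huang and Jordan [17] identified the limit, and Cheng and Wu [8] obtained rates with the bandwidth estimated from a separate sample. The exponent $1/(d+4)$ was proved by Calder and García Trillos [6] for undirected kNN graphs, and by Guérin, Nguyen and Tran [11] for directed ones. Those two results need less smoothness of $p$ and $f$ than our fast rate. Kernels of bounded variation appear in [11, 17]. To our knowledge, (2) is the best earlier pointwise bound for (1).

**Bias reduction and lower bounds.** Combining several values of $k$ is a form of Richardson extrapolation, used for entropy estimation in [2]. Second-moment normalization is familiar from particle methods [12]. Our minimax bound follows the standard construction for derivative estimation [16, 18].

### 1.2 Preliminaries

**Assumption 1 (Data).** The manifold $\mathcal M\subset\mathbb R^m$ is smooth, compact, connected, $d$-dimensional and without boundary. The samples are i.i.d. with law $P=p\,dV$. For an integer $s\ge2$, the density belongs to
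$$
\mathcal P_s=\{p:\ p\ge1/B_0,\ \|p\|_{C^s}\le B_0\},\qquad \|p\|_{C^s}=\max_{j\le s}\|\nabla^jp\|_\infty .
$$

Let $B(x,R)$ be the closed Euclidean ball. For $x\in\mathcal M$, we have $P(B(x,R))\le CR^d$ for all $R$, and $P(B(x,R))\ge cR^d$ for $R\le1$. Hence
$$
\int e^{-c\|y-x\|/H}\,dP(y)\le CH^d\qquad\text{for all }H>0.\tag{4}
$$

**Graph affinity and graph Laplacians.** Let $k\ge2$, and let $\hat R(x)$ be the smallest $R$ for which $B(x,R)$ contains $k$ samples. As in [7], a sample counts as its own neighbor. The function $\hat R$ is 1-Lipschitz. Fix $\alpha\in\mathbb R$ and set
$$
W(x,y)=\frac{\epsilon^{-d/2}}{\phi(\hat\rho(x),\hat\rho(y))^{2\alpha}}\,k_0\Big(\frac{\|x-y\|^2}{\epsilon\,\phi(\hat\rho(x),\hat\rho(y))^2}\Big).
$$
The case $\alpha=0$ is (1), and $\alpha=1$ is the density-corrected affinity of [7]. Let $m_0=\int_{\mathbb R^d}k_0(\|u\|^2)du$ and $m_2=\frac1d\int_{\mathbb R^d}\|u\|^2k_0(\|u\|^2)du$. The un-normalized and random-walk graph Laplacians are
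$$
L_{\rm un}f(x)=\frac{2\hat\rho(x)^{2\alpha-2}}{m_2N\epsilon}\sum_jW(x,x_j)(f(x_j)-f(x)),
$$
$$
L_{\rm rw}f(x)=\frac{2m_0}{m_2\epsilon\hat\rho(x)^2}\,\frac{\sum_jW(x,x_j)(f(x_j)-f(x))}{\sum_jW(x,x_j)}.
$$
Bounds that are uniform in $x$ apply in particular at the samples, and so to the Laplacian matrices.

## 2 Averaging of kNN bandwidths

We express $\hat\rho$ through a smooth deterministic function and a random mark, and then show that sums over the marks concentrate. The proofs are in Appendix A.

### 2.1 The exact population bandwidth

**Lemma 2.1.** Under Assumption 1, there are $t_0>0$ and a function $\varrho_\tau(y)\ge c$ on $\mathcal M\times[-t_0,t_0]$ with the following properties. It is even in $\tau$, its $C^s$ norm in $(y,\tau)$ is at most $C$, and
$$
\varrho_0=p^{-1/d},\qquad P\big(B(y,\tau\varrho_\tau(y))\big)=\omega_d\tau^d\quad(0<\tau\le t_0).
$$

The population bandwidth in [7] solves a second-order approximation of this equation. That approximation contains $\Delta p$ and so loses two derivatives. The exact solution loses none.

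### 2.2 Factorization of $\hat\rho$

Define the *mark* of $y\in\mathcal M$ by
$$
\xi(y)=\Big(\frac Nk\,P\big(B(y,\hat R(y))\big)\Big)^{1/d}.
$$
Let $\zeta=(\Gamma_{k-1}/k)^{1/d}$, where $\Gamma_{k-1}$ is a sum of $k-1$ independent standard exponential variables, independent of the data. A tilde, as in $\tilde\xi$ and $\tilde\zeta$, denotes projection onto $[1/2,2]$.

**Lemma 2.2.** Suppose Assumption 1 holds.

(i) For $0<u\le t_0/t$, we have $\xi(y)\le u$ if and only if $B(y,tu\varrho_{tu}(y))$ contains at least $k$ samples. This ball has mass $ku^d/N$. If $\xi(y)\le t_0/t$, then
$$
\hat\rho(y)=\xi(y)\,\varrho_{t\xi(y)}(y).\tag{5}
$$

(ii) If the sample is a Poisson process of intensity $NP$ with the point $y$ added, then $\min(\xi(y),t_0/t)$ has the law of $\min(\zeta,t_0/t)$.

(iii) If $t,\delta\le c_0$, then w.o.p. $\sup_y|\xi(y)-1|\le C\delta\le1/2$.

### 2.3 Concentration of marked sums

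**Theorem 2.3.** Suppose Assumption 1 and (3) hold. Let $x\in\mathcal M$ and $E_x(y)=Ce^{-c\|y-x\|/h}$. Let $g:\mathcal M\times[1/2,2]\to\mathbb R$ be deterministic and measurable, with
$$
|g(y,v)|\le E_x(y),\qquad |g(y,v)-g(y,1)|\le E_x(y)\,|v-1|.
$$
Then w.o.p.
$$
\Big|\frac1N\sum_jg(x_j,\tilde\xi(x_j))-\int\mathbb E\,g(y,\tilde\zeta)\,dP(y)\Big|\le Ch^{d+1}\sigma.
$$

The right side does not involve $k$. It is the bound that Bernstein's inequality gives for a deterministic bandwidth.

## 3 Graph Laplacian uniform convergence

The proofs for this section are in Appendix B.

### 3.1 Limiting manifold operators

Let $\lambda=\partial_2\phi(u,u)$, which we assume to be constant. The limiting operator is
$$
\mathcal Lf=\Delta f+\beta\,\frac{\nabla p}{p}\cdot\nabla f,\qquad \beta=2-\frac{2\lambda(d+2-2\alpha)}{d}.\tag{6}
$$
A symmetric $\phi$ with $\phi(u,u)=u$ has $\lambda=1/2$. Then $\alpha=0$ gives $\beta=1-2/d$, and we write $\mathcal L=\mathcal L_p$ as in [7]. The choice $\alpha=1$ gives the weighted Laplacian, with $\beta=1$.

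### 3.2 Assumptions on graph affinity

**Assumption 2 (Bandwidth rule).** The function $\phi:(0,\infty)^2\to(0,\infty)$ is $C^s$, with $\phi(u,u)=u$ and $\partial_2\phi(u,u)=\lambda$ for all $u$. It need not be symmetric.

**Assumption 3 (Kernel).** We have $k_0\ge0$ and $m_2>0$. The profile $\kappa(z)=k_0(z^2)$ satisfies $\kappa(z)=\nu([z,\infty))$ for a signed measure $\nu$ on $(0,\infty)$ with $\int e^{ca}|\nu|(da)<\infty$ for some $c>0$.

We call the kernel *Lipschitz* if, in addition, $\kappa$ is Lipschitz and $|\kappa'(z)|\le Ce^{-cz}$ almost everywhere. Every kernel in [7, Theorem 3.3] is Lipschitz in this sense, and every $\phi$ there satisfies Assumption 2 with $s=3$. The kernel $\mathbf 1_{[0,1]}$ satisfies Assumption 3 with $\nu$ a unit mass at 1.

### 3.3 Fast rate of $L_{\rm un}$

**Theorem 3.1.** Suppose Assumptions 1–3 hold with $s=3$, and (3) holds. Then w.o.p. the following is true simultaneously for all $f\in C^4(\mathcal M)$.

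(i) If the kernel is Lipschitz, then
$$
\|L_{\rm un}f-\mathcal Lf\|_\infty\le C\|f\|_{C^4}\Big(\epsilon+r_k+\sqrt{\frac{\log N}{k}}+\sqrt{\frac{\log N}{N\epsilon^{d/2+1}}}\Big).\tag{7}
$$

(ii) For a general kernel, (7) holds with $\sqrt{\log N/k}$ replaced by $\sqrt{\log N/(k\epsilon)}$.

In particular, let $\epsilon\asymp n^{-2/(d+6)}$. In case (i), the error is $O(\|f\|_{C^4}\,n^{-2/(d+6)})$ whenever
$$
n^{4/(d+6)}\lesssim k/\log N\lesssim n^{6/(d+6)}.\tag{8}
$$
In case (ii), the same holds when $k/\log N\asymp n^{6/(d+6)}$.

*Remark (smaller $k$).* Suppose $k\ge C\log N$ lies below the range (8). With the same $\epsilon$, the bound (7) has order $(\log N/k)^{1/2}$. The bound (2) is at least of order $(\log N/k)^{1/3}$ for every choice of $\epsilon$.

### 3.4 Optimality

**Theorem 3.2 (Minimax lower bound).** Let $\beta\ne0$, $s\ge2$ and $B_0>\max(\operatorname{Vol}\mathcal M,1/\operatorname{Vol}\mathcal M)$. Fix a nonconstant smooth $f$. There is $c_f>0$ such that, for all large $N$,
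$$
\inf_{\hat F}\ \sup_{p\in\mathcal P_s}\ \Pr\Big(\|\hat F-\mathcal Lf\|_\infty\ge c_f\,n^{-(s-1)/(2s+d)}\Big)\ge\frac12 .
$$
The infimum is over all estimators based on $X$, including those that know $\mathcal M$ and $f$.

For $s=3$ this matches Theorem 3.1, including the logarithm. The next result shows that $L_{\rm un}$ does incur errors of order $k^{-1/2}$ and $r_k$.

**Proposition 3.3 (Sharpness in $k$).** Let $p$ be uniform on the unit sphere $S^d$, with $d\ne2$. In Theorem 3.1(i), take $\alpha=0$, a symmetric $\phi$, $\epsilon\asymp n^{-2/(d+6)}$ and $\log N\ll k\ll N$. Fix $f\in C^4$ and $x$ with $\Delta f(x)\ne0$. For large $N$, with probability at least $1/10$,
$$
|L_{\rm un}f(x)-\Delta f(x)|\ge c\,(k^{-1/2}+r_k)-C\epsilon,
$$
where the constants may also depend on $f$ and $x$.

At this $\epsilon$, the rate $n^{-2/(d+6)}$ therefore fails if $k\ll n^{4/(d+6)}$ or $k/\log N\gg n^{6/(d+6)}$.

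### 3.5 Proof overview

In this subsection, Assumptions 1–3 hold with any $s\ge2$, and (3) holds. For $u,v\in[1/2,2]$, define the deterministic objects
$$
\Phi_x^{u,v}(y)=\phi\big(u\varrho_{tu}(x),v\varrho_{tv}(y)\big),\qquad 
K_x^{u,v}(y)=\Phi_x^{u,v}(y)^{-2\alpha}\,\kappa\Big(\frac{\|y-x\|}{h\Phi_x^{u,v}(y)}\Big),
$$
$$
T_x^{u,v}[\psi]=h^{-d}\int K_x^{u,v}\,\psi\,dP .
$$
On the event of Lemma 2.2(iii), the factorization (5) gives the identity
$$
\hat T_x[\psi]:=\frac1N\sum_jW(x,x_j)\psi(x_j)=\frac1{Nh^d}\sum_jK_x^{\xi(x),\xi(x_j)}(x_j)\,\psi(x_j).\tag{9}
$$
We compare $\hat T_x$ with a functional $\bar T_x$, at an accuracy $\sigma_*$, defined as follows.

- For a Lipschitz kernel, $\bar T_x=\mathbb E_\zeta\,T_x^{\xi(x),\tilde\zeta}$ and $\sigma_*=\sigma$. The expectation is over $\zeta$ only.
- For a general kernel, $\bar T_x=T_x^{1,1}$ and $\sigma_*=\sigma+\delta/h$.

**Step 1. Variance error.** We average over the marks of the neighbors, uniformly in the mark of $x$.

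**Proposition 3.4.** W.o.p., for all $x$ and all $f$ with $\|f\|_{C^{s+1}}\le1$,
$$
\big|(\hat T_x-\bar T_x)[f-f(x)]\big|+h\,\big|(\hat T_x-\bar T_x)[1]\big|\le Ch^2(\sigma_*+h^{s-1}).
$$

**Step 2. Bias error.** With the marks frozen, the bandwidth is a smooth function of $y$. The term of order $h$ then cancels for every value of the marks. This is why $|u-1|+|v-1|$ enters the next statement without a factor $1/h$.

**Proposition 3.5.** Let $\|f\|_{C^{s+1}}\le1$ and $x\in\mathcal M$. There is a polynomial $\Pi_{x,f}$ in two variables, independent of $N,k,\epsilon$, with bounded coefficients, zero constant term and total degree less than $\lfloor s/2\rfloor$, such that for all $u,v\in[1/2,2]$,
$$
\frac{2\varrho_t(x)^{2\alpha-2}}{m_2h^2}\,T_x^{u,v}[f-f(x)]=\mathcal Lf(x)+\Pi_{x,f}(\epsilon,r_k)+O\big((h+t)^{s-1}+|u-1|+|v-1|\big),
$$
$$
\varrho_t(x)^{2\alpha}\,T_x^{u,v}[1]=m_0+O\big(h^2+t^2+|u-1|+|v-1|\big).
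$$

**Step 3. Conclusion.** The two propositions give, w.o.p. and uniformly over $x$ and $\|f\|_{C^{s+1}}\le1$,
$$
L_{\rm un}f(x)=\mathcal Lf(x)+\Pi_{x,f}(\epsilon,r_k)+O\big((h+t)^{s-1}+\delta+\sigma_*\big).\tag{10}
$$
For $s=3$ the polynomial vanishes, and (10) is Theorem 3.1.

## 4 Theoretical extensions

The proofs for this section are in Appendix C.

### 4.1 Random-walk graph Laplacian

**Theorem 4.1.** Theorem 3.1 holds with $L_{\rm rw}$ in place of $L_{\rm un}$.

### 4.2 Directed and averaged kNN graphs

Let $A(x,y)=\mathbf 1\{\|x-y\|\le\hat R(x)\}$ be the directed kNN adjacency, and let $\bar A(x,y)=\frac12(A(x,y)+A(y,x))$. Equivalently, $\bar A$ is the average of the two classical affinities given by $\phi=\max$ and $\phi=\min$. Put
$$
L_Af(x)=\frac{2(d+2)}{k\hat R(x)^2}\sum_jA(x,x_j)(f(x_j)-f(x)),
$$
and define $L_{\bar A}$ in the same way.

**Corollary 4.2.** Suppose Assumption 1 holds with $s=3$, and $k/\log N\asymp n^{6/(d+6)}$. Then w.o.p., for all $f\in C^4$,
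$$
\|L_Af-\Delta f-2\nabla\log p\cdot\nabla f\|_\infty+\|L_{\bar A}f-\mathcal L_pf\|_\infty\le C\|f\|_{C^4}\,n^{-2/(d+6)}.
$$

### 4.3 Self-tuned graphs with any $k\ge2$

The error $k^{-1/2}$ in Proposition 3.3 comes from the single mark $\xi(x)$. When $\phi=\sqrt{uv}$, this mark only rescales $\epsilon$, so a row normalization can remove it. Define
$$
L_{\rm mom}f(x)=2d\ \frac{\sum_jW(x,x_j)(f(x_j)-f(x))}{\sum_jW(x,x_j)\|x_j-x\|^2}.
$$
The graph and its weights are unchanged.

**Theorem 4.3.** Suppose Assumption 1 holds with $s=3$. Let $\phi(u,v)=\sqrt{uv}$ and $\alpha=0$, and let the kernel be Lipschitz. There are constants $C_0,c_1>0$ for which the following holds. For $k\ge2$ and $\epsilon>0$, put $\epsilon_x=\epsilon\hat\rho(x)$ and
$$
\mathcal E_x=\epsilon_x+r_k+\frac{\Lambda}{\sqrt{N\epsilon_x^{d/2+1}}},\qquad 
\Lambda=\begin{cases}\sqrt{\log N},&k\ge C_0\log N,\\ \log^2N,&k<C_0\log N.\end{cases}
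$$
Then w.o.p., for all $f\in C^4$ and all $x$ with $\mathcal E_x\le c_1$,
$$
|L_{\rm mom}f(x)-\mathcal L_pf(x)|\le C\|f\|_{C^4}\,\mathcal E_x .
$$
For $\|f\|_{C^4}\le1$, this has two consequences.

(a) If $\epsilon\asymp n^{-2/(d+6)}$ and $C_0\le k/\log N\lesssim n^{6/(d+6)}$, then w.o.p. the error is $O(n^{-2/(d+6)})$ uniformly on $\mathcal M$.

(b) If $\epsilon\asymp N^{-2/(d+6)}$ and $2\le k\lesssim N^{6/(d+6)}$, then the error at a fixed $x$, or at the sample $x_1$, is $O_P(N^{-2/(d+6)}\log^2N)$.

### 4.4 Faster rates by extrapolation

For $1\le l\le\lfloor s/2\rfloor$, let $L_{\rm un}^{(l)}$ be the operator $L_{\rm un}$ with parameters $(l^{2/d}\epsilon,\,lk)$. Define
$$
L^{[s]}=\sum_{l=1}^{\lfloor s/2\rfloor}\pi_lL_{\rm un}^{(l)},\qquad 
\pi_l=\prod_{\substack{1\le j\le\lfloor s/2\rfloor\\ j\ne l}}\frac{j^{2/d}}{j^{2/d}-l^{2/d}}.
$$
For $s\ge4$ some $\pi_l$ are negative, so $L^{[s]}$ can have signed edge weights.

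**Theorem 4.4.** Suppose Assumptions 1–3 hold with an integer $s\ge2$, and let $\epsilon\asymp r_k\asymp n^{-2/(2s+d)}$. Then w.o.p., for all $f\in C^{s+1}$,
$$
\|L^{[s]}f-\mathcal Lf\|_\infty\le C\|f\|_{C^{s+1}}\,n^{-(s-1)/(2s+d)}.
$$

By Theorem 3.2, this rate is minimax optimal when $\beta\ne0$.

## 5 Discussion

**Non-differentiable $\phi$.** Our bias expansion uses no derivative of the kernel, but it does use derivatives of $\phi$. We do not improve the exponent $1/(d+4)$ for the max and min graphs taken separately.

**Constants.** The variance terms in [7] carry the explicit factor $\|\nabla f\|_\infty p(x)^{1/d}$. Our constants are uniform over $\mathcal P_s$, and we have not tracked this local dependence.

**Open cases.** The factor $\log^2N$ for small $k$ has not been optimized. Theorem 3.2 says nothing when $\beta=0$, which includes $\mathcal L_p$ in dimension two.

## Appendix A. Proofs in Section 2

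The technical Lemmas D.1–D.4 are proved in Appendix D, independently of the other results.

**Poissonization.** All our quantities are defined for any finite set $X\subset\mathcal M$, with $N$ as a deterministic parameter and $\hat R=\infty$ if $\#X<k$. A Poisson process of intensity $NP$ has exactly $N$ points with probability at least $1/(e\sqrt N)$. Conditioned on this, it is an i.i.d. sample. An event that holds w.o.p. for the Poisson process therefore holds w.o.p. for the i.i.d. sample.

For the Poisson process we use the Mecke formula [13, Theorem 4.1],
$$
\mathbb E\sum_{y\in X}F(y,X)=N\int\mathbb E\,F(y,X\cup\{y\})\,dP(y),
$$
and the moment bound $\|\mathrm{Poi}(\mu)\|_{L^q}\le C(\mu+q)$ for $q\ge1$.

In both models, under (3), Bernstein's inequality and (4) show that a fixed $F$ with $|F|\le E_x$ satisfies, w.o.p.,
$$
\Big|\frac1N\sum_jF(x_j)-\int F\,dP\Big|\le C\sqrt{\frac{h^d\log N}{N}}+C\frac{\log N}N\le Ch^{d+1}\sigma.\tag{11}
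$$

**Proof of Lemma 2.1.** By Lemma D.1, $P(B(y,R))=\omega_dR^d\,\bar p(y,R)$ for $0\le R\le R_0$, where
$$
\bar p(y,R)=\frac1{\omega_d}\int_{S_y}\int_0^1p(\gamma_y(aR,\theta))\,J_y(aR,\theta)\,a^{d-1}\,da\,d\theta .
$$
This formula also defines $\bar p$ for negative $R$. Using local orthonormal frames, we see that $\bar p$ has bounded $C^s$ norm in $(y,R)$. It is bounded below, and $\bar p(y,0)=p(y)$. The substitution $\theta\mapsto-\theta$ shows that it is even in $R$.

Let $\varrho_\tau(y)$ be the solution of $\varrho=\bar p(y,\tau\varrho)^{-1/d}$ given by Lemma D.2. It has the stated regularity and satisfies the mass identity. It is even in $\tau$ by uniqueness. ∎

**Proof of Lemma 2.2.** (i) The map $R\mapsto P(B(y,R))$ is nondecreasing, and it is strictly increasing on $[0,R_0]$. At the radius $tu\varrho_{tu}(y)<R_0$ it equals $\omega_d(tu)^d=ku^d/N$. Thus $\xi(y)\le u$ if and only if $\hat R(y)\le tu\varrho_{tu}(y)$. The same holds with equalities, which gives (5).

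(ii) The added point counts once. So, for $u\le t_0/t$,
$$
\Pr(\xi(y)\le u)=\Pr(\mathrm{Poi}(ku^d)\ge k-1)=\Pr(\Gamma_{k-1}\le ku^d).
$$

(iii) For fixed $y$, the count in (i) is $\mathrm{Poi}(ku^d)$ in the Poisson model. Chernoff's bound at $u=1\pm C\delta$ gives $|\xi(y)-1|\le C\delta$ w.o.p. This holds simultaneously on an $N^{-3}$-net of $\mathcal M$ of polynomial size.

Since $\hat R$ is 1-Lipschitz, it follows that $\hat R\le Ct\le R_0$ everywhere. Then $\xi(y)=t^{-1}\hat R(y)\,\bar p(y,\hat R(y))^{1/d}$ is $(C/t)$-Lipschitz. As $N^{-3}/t\le C\delta$, the bound extends to all $y$. ∎

**Proof of Theorem 2.3.** We work with the Poisson process. Since $|\tilde\zeta-1|\le\min(1,|\Gamma_{k-1}/k-1|)$, Chernoff's bound gives $\Pr(|\tilde\zeta-1|>u)\le Ce^{-cku^2}$ for all $u>0$. Hence
$$
\|\tilde\zeta-1\|_{L^q}\le C\min\big(1,\sqrt{q/k}\big)\qquad(q\ge1).\tag{12}
$$
The contribution of $g(\cdot,1)$ is controlled by (11). It remains to treat $g_1(y,v)=g(y,v)-g(y,1)$.

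*Case $t\ge h$.* Lemma 2.2(iii) and (11) give $N^{-1}\sum_j|g_1(x_j,\tilde\xi(x_j))|\le C\delta h^d$. By (12), the corresponding integral obeys the same bound. Since $k=\omega_dNt^d\ge\omega_dNh^d$, we have $\delta\le Ch\sigma$, which proves the claim.

*Case $t<h$.* Take the cells $Q$ of Lemma D.4 with $\ell=t$ and $H=h$. Let $n_Q=\#(X\cap Q)$ and
$$
Y_Q=\sum_{x_j\in Q}g_1(x_j,\tilde\xi(x_j)).
$$
By Lemma 2.2(i), $Y_Q$ depends only on the points within distance $Ct$ of $Q$. Let $e_Q=e^{-c\operatorname{dist}(x,Q)/h}$. For an integer $q\ge2$, Jensen's inequality gives
$$
|Y_Q|^q\le(Ce_Q)^q\,n_Q^{q-1}\sum_{x_j\in Q}|\tilde\xi(x_j)-1|^q .
$$
By the Mecke formula, the Cauchy–Schwarz inequality and Lemma 2.2(ii),
$$
\mathbb E|Y_Q|^q\le(Ce_Q)^q\,NP(Q)\,\|n_Q+1\|_{L^{2q}}^{q-1}\,\|\tilde\zeta-1\|_{L^{2q}}^q .
$$
Since $NP(Q)\le Ck$, (12) yields
$$
\|Y_Q\|_{L^q}\le Ce_Q(k+q)\min\big(1,\sqrt{q/k}\big)\le Ce_Q\big(\sqrt{kq}+q\big).
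$$
Apply Lemma D.4 with $\Sigma=k$. Because $k(h/t)^d=\omega_dNh^d$, we obtain, w.o.p.,
$$
\Big|\sum_Q(Y_Q-\mathbb EY_Q)\Big|\le C\sqrt{Nh^d\log N}=CNh^{d+1}\sigma .
$$
Finally, $\sum_Q\mathbb EY_Q=N\int\mathbb E\,g_1(y,\tilde\zeta)\,dP(y)$, again by the Mecke formula and Lemma 2.2(ii). ∎

## Appendix B. Proofs in Section 3

### B.1 Step 1: variance error

**Proof of Proposition 3.4.** We work on the event of Lemma 2.2(iii), so that (9) holds.

*Reduction to finitely many test functions.* Extend $f$ to $\mathbb R^m$ with $C^{s+1}$ norm at most $C$, using a tubular neighborhood and a cutoff. By Taylor's theorem, $f(y)-f(x)$ is a combination of monomials in $y-x$ of degrees $1,\dots,s$, with bounded coefficients, plus a remainder bounded by $C\|y-x\|^{s+1}$. Both $\hat T_x$ and $\bar T_x$ are positive functionals, and (4) gives $\bar T_x[\|\cdot-x\|^{s+1}]\le Ch^{s+1}$. It therefore suffices to prove that, w.o.p.,
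$$
\sup_x\big|(\hat T_x-\bar T_x)[\psi_x]\big|\le Ch^2(\sigma_*+h^{s-1})\tag{13}
$$
when $\psi_x(y)$ is one of these monomials, or $\|y-x\|^{s+1}$, or the constant $h$.

In each case $|\psi_x(y)|\le C(h+\|y-x\|)$, and $\psi_x(y)$ is $C$-Lipschitz in $x$. Set
$$
g_{x,u}(y,v)=h^{-1}K_x^{u,v}(y)\,\psi_x(y).
$$
By Lemma 2.1, $\Phi_x^{u,v}(y)$ lies in $[c,C]$ and is $C$-Lipschitz in $(x,y,u,v)$. Since $\kappa$ decays exponentially, $|g_{x,u}|\le E_x$ for suitable constants in $E_x$.

*Lipschitz kernels.* The decay of $\kappa'$ gives $|g_{x,u}(y,v)-g_{x,u}(y,1)|\le E_x(y)|v-1|$. It also shows that $g_{x,u}(y,v)$ is $(C/h)$-Lipschitz in $(x,u)$.

Apply Theorem 2.3 at each point of an $N^{-3}$-net of $\mathcal M\times[1/2,2]$. Passing from the net to an arbitrary $(x,u)$ costs $CN^{-3}/h\le Ch^{d+1}\sigma$. The bound of Theorem 2.3 thus holds for all $(x,u)$ simultaneously, and we may substitute the random value $u=\xi(x)$. Multiplying by $h^{1-d}$ gives (13).

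*General kernels.* Let $x'$ be the point nearest to $x$ in an $N^{-3}$-net, and put $z(y)=\|y-x'\|/(h\Phi_{x'}^{1,1}(y))$. If $|u-1|,|v-1|\le C\delta$, the argument of $\kappa$ in $K_x^{u,v}(y)$ differs from $z=z(y)$ by at most $C\delta(1+z)$. Hence $|g_{x,u}(y,v)-g_{x',1}(y,1)|\le\Omega_{x'}(y)$, where
$$
\Omega_{x'}(y)=C\delta(1+z)\kappa(z)+C(1+z)\,|\nu|\big(\{a:|a-z|\le C\delta(1+z)\}\big).
$$
For small $\delta$, the condition on $a$ implies $1+a\asymp1+z$. In particular, $\Omega_{x'}\le E_{x'}$ after adjusting the constants.

On a sufficiently small fixed ball about $x'$, we have $\partial_rz\asymp1/h$ in the coordinates of Lemma D.1. So the image under $z$ of $P$ restricted to that ball has density at most $Ch^dz^{d-1}$. Outside the ball, $\Omega_{x'}\le Ce^{-c/h}$. By Fubini's theorem,
$$
\int\Omega_{x'}\,dP\le Ch^d\delta\Big(1+\int(1+a)^{d+1}|\nu|(da)\Big)+Ce^{-c/h}\le Ch^d(\delta+h^s).
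$$
Apply (11) to $g_{x',1}(\cdot,1)$ and to $\Omega_{x'}$ at every net point. Then, for all $x$,
$$
\Big|\frac1N\sum_jg_{x,\xi(x)}(x_j,\xi(x_j))-\int g_{x,1}(y,1)\,dP(y)\Big|\le Ch^d(h\sigma+\delta+h^s).
$$
Multiplying by $h^{1-d}$ gives (13). ∎

### B.2 Step 2: bias error

**Proof of Proposition 3.5.** Apply Lemma D.3 with parameter $\vartheta=(\tau,u,v)\in[-t_0/2,t_0/2]\times[1/2,2]^2$ and
$$
\Phi(y)=\phi\big(u\varrho_{\tau u}(x),v\varrho_{\tau v}(y)\big),\qquad w=p\,\Phi^{-2\alpha}.
$$
These data are even in $\tau$, so the resulting functions $G$ and $G_0$ are even in both $z$ and $\tau$.

At $\vartheta=(0,1,1)$ we have $\Phi(x)=\varrho_0(x)$ and $\nabla\log\Phi(x)=-\frac\lambda d\nabla\log p(x)$. The function $\tilde w=w\Phi^{d+2}$ therefore satisfies
$$
\tilde w(x)=\varrho_0(x)^{2-2\alpha},\qquad 2\nabla\log\tilde w(x)=\beta\,\nabla\log p(x).
$$
Since $G$ is $C^1$, replacing $(u,v)$ by $(1,1)$ changes it by $O(|u-1|+|v-1|)$. Now expand $\varrho_\tau(x)^{2\alpha-2}G(z,\tau,1,1)$ at $(z,\tau)=(0,0)$ to degree $s-2$. Only even powers occur, so
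$$
\frac{\varrho_\tau(x)^{2\alpha-2}I(z,\vartheta)}{z^{d+2}}=\frac{\omega_d\,\mathcal Lf(x)}{2(d+2)}+\sum_{1\le i+j<\lfloor s/2\rfloor}c_{ij}z^{2i}\tau^{2j}+O\big((z+|\tau|)^{s-1}+|u-1|+|v-1|\big)\tag{14}
$$
for $0<z\le z_0$, with bounded $c_{ij}=c_{ij}(x,f)$. The formula remains true for $z>z_0$, because every term is then $O(z^{s-1})$.

Assumption 3 and Fubini's theorem give
$$
T_x^{u,v}[f-f(x)]=h^{-d}\int I(ha,t,u,v)\,\nu(da),\qquad m_2=\frac{\omega_d}{d+2}\int a^{d+2}\,\nu(da).
$$
Insert (14) with $z=ha$ and $\tau=t$. All moments of $|\nu|$ are finite, so the first expansion follows.

For the second expansion, $G_0$ is $C^2$ and $G_0(0,0,1,1)=\omega_d\varrho_0(x)^{-2\alpha}$. The same argument gives, for all $z>0$,
$$
\varrho_\tau(x)^{2\alpha}z^{-d}I_0(z,\vartheta)=\omega_d+O(z^2+\tau^2+|u-1|+|v-1|).
$$
Integrate as before and use $m_0=\omega_d\int a^d\,\nu(da)$. ∎

### B.3 Step 3: final bound

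**Proof of (10) and Theorem 3.1.** By definition,
$$
L_{\rm un}f(x)=\Big(\frac{\hat\rho(x)}{\varrho_t(x)}\Big)^{2\alpha-2}\,\frac{2\varrho_t(x)^{2\alpha-2}}{m_2h^2}\,\hat T_x[f-f(x)].
$$
The first factor is $1+O(\delta)$ by Lemma 2.2. Replace $\hat T_x$ by $\bar T_x$ using Proposition 3.4, and then apply Proposition 3.5. For a Lipschitz kernel, the marks contribute $|\xi(x)-1|+\mathbb E|\tilde\zeta-1|\le C\delta$, by Lemma 2.2(iii) and (12). This proves (10).

For $s=3$ we have $\Pi_{x,f}=0$, which gives (i) and (ii) by linearity in $f$. If $\epsilon\asymp n^{-2/(d+6)}$, then $\sigma\asymp\epsilon$, and (8) says exactly that $\delta\lesssim\epsilon$ and $r_k\lesssim\epsilon$. At the upper end of (8), $t\asymp h$ and so $\delta/h\asymp\sigma$. ∎

### B.4 Lower bounds

**Proof of Theorem 3.2.** Constants here may depend on $f$. Let $\eta=n^{-1/(2s+d)}$ and $p_0=1/\operatorname{Vol}\mathcal M$. In an open set where $\|\nabla f\|\ge c$, choose $M_0\ge c\eta^{-d}$ points $z_i$ at mutual geodesic distance at least $3\eta$. Put $e_i=\nabla f(z_i)/\|\nabla f(z_i)\|$.

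Fix a smooth function $\chi$ on $[0,\infty)$ that equals 1 near 0 and is supported in $[0,1)$. In normal coordinates $v$ at $z_i$, with volume density $\Theta_{z_i}(v)$, define
$$
\chi_i=\eta^{s-1}\,\chi(\|v\|/\eta)\,\frac{v\cdot e_i}{\Theta_{z_i}(v)}.
$$
These functions have disjoint supports, and $\int\chi_i\,dV=0$ by oddness. They also satisfy $\|\chi_i\|_{C^s}\le C$, $\chi_i(z_i)=0$ and $\nabla\chi_i(z_i)=\eta^{s-1}e_i$. For a small constant $a>0$, the densities $p_i=p_0+a\chi_i$ belong to $\mathcal P_s$.

For $i\ne j$, the values of $\mathcal Lf(z_i)$ under $p_i$ and $p_j$ differ by
$$
|\beta|\,a\,\eta^{s-1}\|\nabla f(z_i)\|/p_0\ge ca\,\eta^{s-1}.
$$
An estimator whose uniform error is less than half of this separation identifies $i$. On the other hand,
$$
\mathrm{KL}(P_i^{\otimes N}\|P_0^{\otimes N})\le N\int\frac{(p_i-p_0)^2}{p_0}\,dV\le Ca^2N\eta^{2s+d}=Ca^2\log N .
$$
By Fano's inequality, every test among the $p_i$ has average error probability at least $1-(Ca^2\log N+\log2)/\log M_0$. Since $\log M_0\ge c\log N$, this is at least $1/2$ when $a$ is small and $N$ is large. ∎

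**Proof of Proposition 3.3.** On the unit sphere, the Jacobian of Lemma D.1 is $J=(1-r^2/4)^{(d-2)/2}$. So $\varrho_\tau$ is constant in $y$, and
$$
\varrho_\tau=\varrho_0\Big(1+\frac{(d-2)\varrho_0^2}{8(d+2)}\,\tau^2+O(\tau^4)\Big).
$$
Lemma D.3 with constant $\Phi=\Phi_x^{u,v}$ and $w=p$, integrated against $\nu$ as in Appendix B.2, gives
$$
T_x^{u,v}[f-f(x)]=\tfrac12m_2h^2\big(p\,\Phi^{d+2}\Delta f(x)+O(h^2)\big).
$$
Let $F(a,b)=p\,a^{-2}\phi(a,b)^{d+2}$. Since $\sigma\asymp\epsilon$, Proposition 3.4 shows that w.o.p.
$$
L_{\rm un}f(x)=Z\,\Delta f(x)+O(\epsilon),\qquad Z=\mathbb E_\zeta F\big(\xi(x)\varrho_{t\xi(x)},\,\tilde\zeta\varrho_{t\tilde\zeta}\big).
$$
At $(\varrho_0,\varrho_0)$ we have $F=1$, $a\,\partial_aF=(d-2)/2$ and $b\,\partial_bF=(d+2)/2$.

Next, $\tilde\zeta-1=(\zeta^d-1)/d+O((\zeta^d-1)^2)$, where $\mathbb E(\zeta^d-1)=-1/k$ and $\mathbb E(\zeta^d-1)^2=1/k$. Taylor expansion of $F$ therefore gives
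$$
Z=1+(d-2)\Big(\frac{\xi(x)-1}{2}+\frac{d\,\varrho_0^2}{8(d+2)}\,r_k\Big)+O\big((\xi(x)-1)^2+k^{-1}+r_k^2\big).
$$
By Lemma 2.2(i) and the binomial central limit theorem, $d\sqrt k\,(\xi(x)-1)$ converges in law to a standard normal variable. It thus lies in $[1,2]$ with probability tending to a limit greater than $0.13$. On that event, both terms in the large bracket are positive and the remainder is $o(k^{-1/2}+r_k)$. ∎

## Appendix C. Proofs in Section 4

**Proof of Theorem 4.1.** We have $L_{\rm rw}f=L_{\rm un}f/D$, where $D(x)=\hat\rho(x)^{2\alpha}\hat T_x[1]/m_0$. Propositions 3.4 and 3.5 give $D=1+O(h^2+t^2+\delta+h\sigma)$ uniformly, for both classes of kernels. Hence $D\ge1/2$ when $c_0$ is small, and
$$
|L_{\rm rw}f-\mathcal Lf|\le2|L_{\rm un}f-\mathcal Lf|+2|\mathcal Lf|\,|D-1|.
$$
Theorem 3.1 now gives the claim. ∎

**Proof of Corollary 4.2.** Take $k_0=\mathbf 1_{[0,1]}$, $\alpha=0$ and $\epsilon=r_k$, so that $m_2N\epsilon^{d/2}=k/(d+2)$. The choice $\phi(u,v)=u$ gives $L_{\rm un}=L_A$, with $\beta=2$. The choice $\phi(u,v)=v$ gives the operator with weights $A(x_j,x)$, with $\beta=-4/d$. Theorem 3.1(ii) applies to both. Their average is $L_{\bar A}$, and the average of the two values of $\beta$ is $1-2/d$. ∎

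**Proof of Theorem 4.3.** Let $\|f\|_{C^4}\le1$. Take $C_0=c_0^{-2}$, with $c_0$ as required by Lemma 2.2 and Theorem 2.3. For $\eta>0$, put
$$
\mathcal E(\eta)=\eta^2+t^2+\Lambda(N\eta^{d+2})^{-1/2}.
$$
Call $\eta$ *admissible* if $\mathcal E(\eta)\le c_1$. Admissible values lie in $[N^{-1/(d+2)},1]$. We may assume that one exists, so $t^2\le c_1$.

*Step 1. Truncation of the marks.* If $k\ge C_0\log N$, let a star denote projection onto $[1/2,2]$. Then w.o.p. $\xi=\xi^*$ everywhere, by Lemma 2.2(iii).

If $k<C_0\log N$, let $U=(C_1\log N/k)^{1/d}$ with a large constant $C_1\ge2C_0$, and let $v^*=\min(v,U)$. Then $tU\asymp n^{-1/d}$, so $tU\le t_0$ for large $N$. In the Poisson model, the expected number of samples with $\xi>U$ is
$$
N\Pr\big(\mathrm{Poi}(C_1\log N)<k-1\big)\le N^{1-C_1/8}.
$$

In both cases, w.o.p. $\xi(x_j)=\xi^*(x_j)$ for all $j$. Define
$$
K_{x,\eta}(y,v)=\kappa\Big(\frac{\|y-x\|}{\eta\sqrt{v\varrho_{tv}(y)}}\Big),
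$$
$$
\hat S[\psi]=\frac{1}{N\eta^{d+2}}\sum_jK_{x,\eta}(x_j,\xi^*(x_j))\psi(x_j),\qquad 
\bar S[\psi]=\frac1{\eta^{d+2}}\int\mathbb E\,K_{x,\eta}(y,\zeta^*)\psi(y)\,dP(y).
$$
By (5), at $\eta=\sqrt{\epsilon_x}$ we have
$$
L_{\rm mom}f(x)=2d\,\hat S[f-f(x)]\big/\hat S[\|\cdot-x\|^2].\tag{15}
$$

*Step 2. Variance error.* Fix $x$ and an admissible $\eta$. Let $\psi_x$ be a monomial in $y-x$ of degree 1, 2 or 3, or $\|y-x\|^4$. Then $|\psi_x(y)|\le C\|y-x\|$. We claim that w.o.p.
$$
|(\hat S-\bar S)[\psi_x]|\le C\Lambda(N\eta^{d+2})^{-1/2}.\tag{16}
$$
If $k\ge C_0\log N$ and $c_1$ is small, this is Theorem 2.3 with $h=\eta$ and $g=K_{x,\eta}\psi_x/\eta$.

Otherwise put $H=\eta\sqrt U$ and $\ell=tU$, so that $\ell\le H$ for large $N$. For $0<v\le U$,
$$
|K_{x,\eta}(y,v)\psi_x(y)|\le CHe^{-c\|y-x\|/H}.
$$
In the Poisson model, let $Y_Q=H^{-1}\sum_{x_j\in Q}K_{x,\eta}(x_j,\xi^*(x_j))\psi_x(x_j)$. It depends only on the points within distance $C\ell$ of $Q$. Also $\|\#(X\cap Q)\|_{L^q}\le C(\log N+q)$. So Lemma D.4 applies with $\Sigma=\log^2N$, and the Mecke formula with Lemma 2.2(ii) identifies the mean. This gives
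$$
|(\hat S-\bar S)[\psi_x]|\le\frac{CH\log N\sqrt{NH^d}}{N\eta^{d+2}}=\frac{C\,U^{(d+2)/4}\log N}{\sqrt{N\eta^{d+2}}}.
$$
Since $U^{(d+2)/4}\le C(\log N)^{3/4}$, (16) follows.

Return to the i.i.d. model. Because $z\kappa'(z)$ is bounded and $|\psi_x(y)|\le C\|y-x\|$, the product $K_{x,\eta}\psi_x$ is locally $(C/\eta)$-Lipschitz in $(x,\eta)$, uniformly in $v$. Hence $\hat S[\psi_x]$ and $\bar S[\psi_x]$ are $CN^{4/3}$-Lipschitz on $\mathcal M\times[N^{-1/(d+2)},1]$. An $N^{-3}$-net then makes (16) simultaneous over all $x$ and all admissible $\eta$.

Each moment of $\zeta^*$ is bounded uniformly in $k\ge2$, so (4) gives $\bar S[\|\cdot-x\|^4]\le C\eta^2$. The Taylor reduction in Appendix B.1 now yields, for all $f$ simultaneously,
$$
|(\hat S-\bar S)[f-f(x)]|\le C\mathcal E(\eta).
$$

*Step 3. Bias error.* Apply Lemma D.3 with $\vartheta=\tau$, $\Phi=\varrho_\tau^{1/2}$ and $w=p$. At $\tau=0$ we have $\tilde w=p^{1/2-1/d}$. As in (14), evenness in $z$ and $\tau$ gives, for all $z>0$ and $|\tau|\le t_0$,
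$$
I(z,\tau)=\frac{\omega_dz^{d+2}}{2(d+2)}\Big(p(x)^{1/2-1/d}\,\mathcal L_pf(x)+O(z^2+\tau^2)\Big).
$$
Put $z=a\eta\sqrt{\zeta^*}$ and $\tau=t\zeta^*$, integrate against $\nu(da)$, and take expectations. Together with Step 2, this gives
$$
\hat S[f-f(x)]=\mu_x\,\mathcal L_pf(x)+O(\mathcal E(\eta)),\qquad 
\mu_x=\tfrac12m_2\,p(x)^{1/2-1/d}\,\mathbb E(\zeta^*)^{(d+2)/2}.\tag{17}
$$
The variable $\zeta^d$ has mean at least $1/2$ and second moment at most 1. Also $\zeta^*\ge\min(\zeta,1)$. The Paley–Zygmund inequality therefore gives $\mu_x\ge c$ for all $k\ge2$.

*Step 4. Conclusion.* The function $\|\cdot-x\|^2$ has bounded $C^4$ norm, and $\mathcal L_p$ applied to it equals $2d$ at $x$. By (17), $\hat S[\|\cdot-x\|^2]=2d\mu_x+O(\mathcal E(\eta))$. For small $c_1$, the factor $\mu_x$ cancels in (15), and the main bound follows.

In case (a), Lemma 2.2 gives $\epsilon_x\asymp\epsilon$ for all $x$, w.o.p.

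In case (b), the count in Lemma 2.2(i) is binomial, plus one if $x=x_1$. For each fixed $u>0$ and large $N$, the inequalities of Markov and Chebyshev give
$$
\Pr(\xi(x)\le u)\le2u^d,\qquad \Pr(\xi(x)>u)\le Cu^{-d}.
$$
By (5), both $\hat\rho(x)$ and $1/\hat\rho(x)$ are $O_P(1)$. Thus $\mathcal E_x=O_P(N^{-2/(d+6)}\log^2N)$. ∎

**Proof of Theorem 4.4.** The $\pi_l$ are the Lagrange weights for evaluation at 0 from the nodes $l^{2/d}$. So $\sum_l\pi_l=1$, and $\sum_l\pi_l\,l^{2j/d}=0$ for $1\le j<\lfloor s/2\rfloor$. Since $r_{lk}=l^{2/d}r_k$, it follows that
$$
\sum_l\pi_l\,\Pi_{x,f}(l^{2/d}\epsilon,r_{lk})=0 .
$$
Apply (10) to each $L_{\rm un}^{(l)}$ and sum. For $h\asymp t\asymp n^{-1/(2s+d)}$, we have $\sigma\asymp\delta/h\asymp h^{s-1}$, which gives the stated rate. ∎

## Appendix D. Technical lemmas

Let $S_x$ be the unit sphere of $T_x\mathcal M$, with surface measure $d\theta$ (counting measure if $d=1$). Then $\int_{S_x}d\theta=d\,\omega_d$, and $\int_{S_x}\theta\theta^{\mathsf T}d\theta$ is $\omega_d$ times the identity.

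### D.1 Differential geometry lemmas

**Lemma D.1 (Polar coordinates by chord length).** There are $R_0>0$ and maps $\gamma_x(r,\theta)\in\mathcal M$ and $J_x(r,\theta)>0$, smooth in $(x,\theta,r)$ for $\theta\in S_x$ and $|r|\le R_0$, with the following properties. Both are invariant under $(r,\theta)\mapsto(-r,-\theta)$, and
$$
\|\gamma_x(r,\theta)-x\|=|r|,\qquad \gamma_x(r,\theta)=\exp_x\big((r+O(r^3))\theta\big),\qquad J_x=1+O(r^2).
$$
For integrable $F$ and $0<R\le R_0$,
$$
\int_{\mathcal M\cap B(x,R)}F\,dV=\int_{S_x}\int_0^RF(\gamma_x(r,\theta))\,J_x(r,\theta)\,r^{d-1}\,dr\,d\theta .
$$

*Proof.* Let $y(\ell)=\exp_x(\ell\theta)$, viewed as a curve in $\mathbb R^m$. Then $y(\ell)-x=\ell\,e(\ell)$, where
$$
e(\ell)=\int_0^1y'(a\ell)\,da=\theta+\tfrac12\ell\,y''(0)+O(\ell^2),\qquad y''(0)\perp\theta .
$$
The signed chord length $r=\ell\|e(\ell)\|=\ell+O(\ell^3)$ is therefore smooth near $\ell=0$. By compactness, it has a smooth inverse $\ell(r,\theta)$ on a uniform interval, and $\ell(-r,-\theta)=-\ell(r,\theta)$. Put
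$$
\gamma_x=\exp_x(\ell\theta),\qquad J_x=\Theta_x(\ell\theta)\,(\ell/r)^{d-1}\,\partial_r\ell,
$$
where $\Theta_x(v)=1+O(\|v\|^2)$ is the volume density in normal coordinates. Since $\mathcal M$ is compact and embedded, these coordinates cover $\mathcal M\cap B(x,R_0)$ when $R_0$ is small. The integral formula is the change of variables from geodesic polar coordinates. ∎

**Lemma D.2 (Implicit radius).** Let $F(\vartheta,r)\ge c$ have $C^s$ norm at most $C$, where $|r|\le R_0$ and $\vartheta$ ranges over $\mathcal M$ or a compact box. There is $z_0>0$ such that, for $|z|\le z_0$, the equation $b=F(\vartheta,zb)$ has a unique solution $b\in[c,C]$. This solution has bounded $C^s$ norm in $(\vartheta,z)$, and $|zb|<R_0$. For $0<z\le z_0$ and $0\le r\le R_0$,
$$
r\le zF(\vartheta,r)\iff r\le zb .
$$

*Proof.* Choose $z_0$ with $Cz_0\le\min(1,R_0)/2$. Then $b\mapsto F(\vartheta,zb)$ is a contraction of $[c,C]$, and $1-z\,\partial_rF\ge1/2$. The implicit function theorem gives $C^s$ regularity, and differentiating the equation bounds the derivatives. The equivalence holds because $r-zF(\vartheta,r)$ is strictly increasing in $r$ and vanishes at $r=zb$. ∎

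### D.2 Integrals over variable-radius balls

**Lemma D.3.** Let $\Phi\ge c$ and $w$ be functions of $(y,\vartheta)$ with $C^s$ norm at most $C$, where $y\in\mathcal M$, $\vartheta$ ranges over a compact box, and $s\ge2$. Let $\|f\|_{C^{s+1}}\le1$ and $x\in\mathcal M$. For $z>0$, put
$$
I(z,\vartheta)=\int_{\|y-x\|\le z\Phi(y)}(f(y)-f(x))\,w(y)\,dV(y),\qquad 
I_0(z,\vartheta)=\int_{\|y-x\|\le z\Phi(y)}w(y)\,dV(y).
$$
There are $z_0>0$ and functions $G,G_0$ of $(z,\vartheta)$, defined for $|z|\le z_0$ and even in $z$, such that
$$
I=z^{d+2}G,\qquad I_0=z^dG_0\qquad(0<z\le z_0).
$$
The norms $\|G\|_{C^{s-1}}$ and $\|G_0\|_{C^s}$ are bounded uniformly in $x$ and $f$. With $\tilde w=w\Phi^{d+2}$,
$$
G(0,\vartheta)=\frac{\omega_d}{2(d+2)}\big(\tilde w\,\Delta f+2\nabla\tilde w\cdot\nabla f\big)(x),\qquad G_0(0,\vartheta)=\omega_d\,(w\Phi^d)(x).
$$

*Proof.* We suppress $\vartheta$. All regularity statements below are joint in $\vartheta$ and uniform in $\theta$. Let $b=b(z,\theta)$ solve $b=\Phi(\gamma_x(zb,\theta))$, as in Lemma D.2. For small $z>0$, the domain of integration is $\{0\le r\le zb\}$. By uniqueness, $b(-z,-\theta)=b(z,\theta)$. Define
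$$
F(r,\theta)=\frac{f(\gamma_x(r,\theta))-f(x)}{r}\ w(\gamma_x(r,\theta))\,J_x(r,\theta).
$$
The quotient equals $\int_0^1(\partial_r(f\circ\gamma_x))(ar,\theta)\,da$, so $F$ has bounded $C^s$ norm in $r$. Moreover, $F(-r,-\theta)=-F(r,\theta)$. The substitution $r=azb$ gives $I=z^{d+1}\mathcal H(z)$, where
$$
\mathcal H(z)=\int_{S_x}b^{d+1}\int_0^1F(azb,\theta)\,a^d\,da\,d\theta .
$$
The function $\mathcal H$ has bounded $C^s$ norm, and the substitution $\theta\mapsto-\theta$ shows that it is odd. Hence $G(z)=\mathcal H(z)/z=\int_0^1\mathcal H'(az)\,da$ is even and has bounded $C^{s-1}$ norm.

To compute $G(0)=\mathcal H'(0)$, write $\nabla_\theta$ for the directional derivative at $x$. At $z=r=0$, Lemma D.1 gives
$$
b=\Phi,\quad \partial_zb=\Phi\,\nabla_\theta\Phi,\quad F=w\,\nabla_\theta f,\quad \partial_rF=\tfrac12w\,\nabla^2f(\theta,\theta)+\nabla_\theta w\,\nabla_\theta f .
$$
Therefore
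$$
\mathcal H'(0)=\int_{S_x}\Big[w\,\Phi^{d+1}\,\nabla_\theta\Phi\,\nabla_\theta f+\frac{\Phi^{d+2}}{d+2}\Big(\tfrac12w\,\nabla^2f(\theta,\theta)+\nabla_\theta w\,\nabla_\theta f\Big)\Big]d\theta .
$$
Integrating over $S_x$ gives the stated value.

In the same way,
$$
G_0(z)=\int_{S_x}b^d\int_0^1w(\gamma_x(azb,\theta))\,J_x(azb,\theta)\,a^{d-1}\,da\,d\theta
$$
is even, has bounded $C^s$ norm, and equals $\omega_d(w\Phi^d)(x)$ at $z=0$. ∎

### D.3 Concentration over cells

**Lemma D.4.** Let $0<\ell\le\min(H,1)$, $\Sigma\ge1$ and $x\in\mathcal M$. Partition $\mathcal M$ into the Voronoi cells $Q$ of a maximal $\ell$-separated subset, in the Euclidean distance. Put $e_Q=e^{-c\operatorname{dist}(x,Q)/H}$. Let $X$ be a Poisson process on $\mathcal M$. Suppose each $Y_Q$ depends only on the points of $X$ within distance $C\ell$ of $Q$, and
$$
\|Y_Q\|_{L^q}\le Ce_Q\big(\sqrt{\Sigma q}+q\big)\qquad\text{for all integers }q\ge2 .
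$$
Then w.o.p.
$$
\Big|\sum_Q(Y_Q-\mathbb EY_Q)\Big|\le C\Big(\sqrt{\Sigma\,(H/\ell)^d\log N}+\log N\Big).
$$

*Proof.* Each cell has diameter at most $2\ell$ and contains the part of $\mathcal M$ within distance $\ell/3$ of its center. So $P(Q)\asymp\ell^d$, and at most $C(1+R/\ell)^d$ cells meet any ball of radius $R$. It follows that $\sum_Qe_Q^2\le C(H/\ell)^d$. It also follows that greedy coloring splits the cells into a bounded number of classes, in each of which the $C\ell$-neighborhoods are disjoint. Within a class, the $Y_Q$ are independent.

Expanding the exponential and using $q!\ge(q/e)^q$, we get
$$
\mathbb E\,e^{\mu(Y_Q-\mathbb EY_Q)}\le1+\sum_{q\ge2}\frac{(C|\mu|e_Q\sqrt\Sigma)^q}{q^{q/2}}+\sum_{q\ge2}(C|\mu|e_Q)^q .
$$
For $a\ge0$, we have $\sum_{q\ge2}a^qq^{-q/2}\le3(e^{a^2}-1)\le e^{3a^2}-1$. This follows from $a^{2j+1}\le a^{2j}+a^{2j+2}$ and $q^{q/2}\ge\lceil q/2\rceil!$. For $|\mu|\le c$, the last sum in the display is at most $C\mu^2e_Q^2$. Hence
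$$
\mathbb E\,e^{\mu(Y_Q-\mathbb EY_Q)}\le\exp(C\mu^2\Sigma e_Q^2)\qquad(|\mu|\le c).
$$
Apply Chernoff's bound to each class, with both signs of $\mu$ and
$$
|\mu|=\min\Big(c,\ \sqrt{\log N/(\Sigma(H/\ell)^d)}\Big).
$$
Summing over the classes proves the lemma. ∎
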